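\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Optimal Average Coherence by Wiggling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the average coherence of a measurement matrix $X\in\bbC^{n\times p}$ can be reduced by wiggling, that is, by changing the phases of its columns. It is shown that every matrix with unit-norm columns can be wiggled to average coherence $\mathcal{O}(1/p)$, with no assumption on its worst-case coherence, spectral norm or redundancy. This order is optimal. For tight frames with worst-case coherence $\mathcal{O}(n^{-1/2})$ we also find the constant: at every redundancy, the minimum is $(1+o(1))\min\{1,p/n-1\}/(p-1)$ as $n\to\infty$. This covers all equiangular tight frames. The main step shows that the kernel of every sufficiently incoherent tight frame of fixed redundancy above two contains a nearly unimodular vector. Guarantees for signs and finite phase alphabets are also given, and the results are compared with those that follow from known discrepancy bounds.
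\end{abstract}

\section{Introduction}

Guarantees for recovering a sparse signal $\beta\in\bbC^p$ from noisy observations of $X\beta$ are most useful when their conditions on $X\in\bbC^{n\times p}$ can be checked. Two computable parameters of the unit-norm columns $x_1,\ldots,x_p$ are the worst-case coherence and the average coherence,
\[
\mu=\max_{i\neq j}|\langle x_i,x_j\rangle|,\qquad
\nu=\frac{1}{p-1}\max_i\Big|\sum_{j\neq i}\langle x_i,x_j\rangle\Big| .
\]
The second was introduced in \cite{BCJ}. It controls the mean interference that a column receives from a randomly placed signal. The strong coherence property asks for $\mu\lesssim1/\log p$ and $\nu\leq\mu/\sqrt n$.

Chi and Calderbank \cite{CC} adopt this property in their study of Orthogonal Matching Pursuit (OMP). They remark that its second half is nearly free, since flipping the signs of columns can reduce $\nu$ while preserving $\mu$ and $\|X\|_2$. The remark rests on \cite{BCM}, where it is shown that some signs give $\nu\leq\mu/\sqrt n$ if $n<(p-1)/(4\log4p)$. However, $\mu/\sqrt n$ is only the level that a recovery analysis asks for. Moreover, the matrices in \cite{CC} are complex, so every phase is available at the same cost as a sign. This leaves a basic question: how small can the average coherence of a given matrix be made?

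In this paper, we answer the question up to an absolute constant in the worst case over all matrices, and up to a factor $1+o(1)$ for each tight frame whose coherence is of order $n^{-1/2}$. Both results concern arbitrary deterministic matrices. The first uses the solutions of the Kadison--Singer and Koml\'os problems, although it is not an instance of the Koml\'os bound, because the columns of a Gram matrix can be arbitrarily long. The second uses a diffusion of the phases that is steered along a null space. The key fact is that this steering, adaptive as it is, cannot destroy the asymptotic freeness of the wiggled Gram matrix and its complex conjugate.

Section~\ref{backgrounds} sets up the problem and gives a lower bound. Section~\ref{main} states the results and compares them with earlier ones. Section~\ref{prep} develops the tools, Section~\ref{proof} contains the proofs, and Section~\ref{conclusion} lists what remains open.

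\section{Average Coherence under Wiggling}\label{backgrounds}

Let $\bbT$ be the unit circle and let $\circ$ denote the entrywise product. For a matrix $W$, we write $\|W\|_2$ for the spectral norm, $\|W\|_F$ for the Frobenius norm and $\|W\|_4^4=\sum_{i,j}|W_{ij}|^4$. The letter $C$ denotes an absolute constant that may change from line to line.

Let $X$ have $p\geq2$ unit-norm columns and let $G=X^HX$. For $s\in\bbT^p$, the wiggled matrix $X\diag(s)$ has the same $\mu$ and spectral norm as $X$, and
\[
\nu(X\diag(s))=\frac{\|(G-I)s\|_\infty}{p-1}.
\]
We write $\nu_\star(X)$ for the minimum over $s\in\bbT^p$, and $\nu_q(X)$ for the minimum over vectors of $q$th roots of unity. Sign flips are the case $q=2$.

We say $X$ is a tight frame if $p>n$ and $XX^H=(p/n)I$. In that case let $P$ be whichever of the projections $(n/p)G$ and $I-(n/p)G$ has the smaller rank. Its diagonal entries all equal $\alpha=\min\{n/p,1-n/p\}$. With $A=P-\alpha I$ we have $G-I=\pm(p/n)A$, and
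\begin{equation}\label{energy}
\|As\|_2^2=\alpha^2p+(1-2\alpha)\|Ps\|_2^2,\qquad s\in\bbT^p .
\end{equation}
Therefore
\begin{equation}\label{lower}
\frac{\nu(X\diag(s))}{\nu_0}=\frac{\|As\|_\infty}{\alpha}\geq1,
\qquad\text{where}\quad \nu_0=\frac{\min\{1,\,p/n-1\}}{p-1}.
\end{equation}
For $p\leq2n$, the number $\nu_0$ is the square of the Welch bound. It is attained by frames with a special symmetry, namely the centered ($p\geq 2n$) and axial ($p\leq 2n$) frames of \cite{FJMPW}.

Finally, define a mean version of the worst-case coherence,
\[
\mu_4=\max_i\Big(\frac1{p-1}\sum_{j\neq i}|\langle x_i,x_j\rangle|^4\Big)^{1/4}\leq\mu .
\]

\section{Performance Guarantees of Wiggling}\label{main}

\subsection{Guarantees for Arbitrary Matrices}

\begin{thm}\label{thm-all}
Every $X\in\bbC^{n\times p}$ with unit-norm columns satisfies
\[
\nu_\star(X)\leq\frac{C}{p-1}.
\]
\end{thm}

By \eqref{lower}, no tight frame with $p\geq2n$ does better than $1/(p-1)$, so the order is optimal. A small alphabet of phases is enough to reach it.

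\begin{cor}\label{cor-q}
For every $X$ with unit-norm columns and every $q\geq2$,
\[
\nu_q(X)\leq\frac{C}{p-1}\Big(1+\frac{\sqrt{\log(2+\|X\|_2)}}{q}\Big).
\]
\end{cor}

\subsection{Guarantees for Tight Frames}

For incoherent tight frames, the bound \eqref{lower} is asymptotically attained without any symmetry.

\begin{thm}\label{thm-tight}
For all $c,\epsilon>0$ there is $n_0$ such that every tight frame $X\in\bbC^{n\times p}$ with $n\geq n_0$ and $\mu_4\leq c/\sqrt n$ satisfies
\[
\nu_0\leq\nu_\star(X)\leq(1+\epsilon)\nu_0 .
\]
\end{thm}

The number $n_0$ does not depend on $p$. With $c=1$, the theorem applies to all equiangular tight frames and all unions of mutually unbiased bases. Its core is the following statement, which needs much less incoherence.

\begin{thm}\label{thm-flat}
For all $\eta,\epsilon>0$ there is $\delta>0$ with the following property. Let $P\in\bbC^{p\times p}$ be an orthogonal projection with constant diagonal $\alpha\in[\eta,1/2-\eta]$, and suppose that $\|P-\alpha I\|_4^4\leq\delta p$. Then there is $z\in\bbC^p$ with
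\[
Pz=0,\qquad\|z\|_\infty\leq1,\qquad\|z\|_2^2\geq(1-\epsilon)p .
\]
\end{thm}

A tight frame has $\|A\|_4^4\leq\mu^2p$. Hence Theorem~\ref{thm-flat} applies to the kernel of $X$ at any fixed redundancy $p/n>2$, as soon as $\mu$ is below a constant. The value two is where the $p$ phases begin to outnumber the $2n$ real equations in $Xs=0$.

Theorem~\ref{thm-tight} fails if incoherence is dropped, and it fails for every fixed alphabet.

\begin{thm}\label{thm-neg}
(a) There are $c>0$ and tight frames of size $6k\times13k$, for all $k\geq1$, with $\nu_\star=(1+c)\nu_0$.

(b) For $0<\alpha<1/2$ and $q\geq2$ there is $c>0$ such that every tight frame with this value of $\alpha$ has a wiggled copy with $\nu_q\geq(1+c)\nu_0$.
\end{thm}

\subsection{Comparison with Other Results}

The closest earlier result is the guarantee $\nu_2\leq\mu/\sqrt n$ of \cite{BCM}. For $p\geq2n$, the Welch bound gives $\mu/\sqrt n\geq1/(\sqrt2\,n)$. Theorem~\ref{thm-all} is therefore smaller by at least the order of the redundancy $p/n$.

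Stronger competitors come from discrepancy theory. Banaszczyk's theorem \cite{Ban}, applied to the vectors $x_j$, gives $(p-1)\nu_2\leq C\sqrt{\log p}$. The Koml\'os bound, recently proved in \cite{GFL} and for phases in \cite{GK}, gives $(p-1)\nu_2\leq C\|X\|_2$ when applied to the columns of $G$. Corollary~\ref{cor-q} replaces both by $C\sqrt{\log(2+\|X\|_2)}$, and Theorem~\ref{thm-all} removes the remaining factor. Applied to matrices of the form $[X,\,I]$, Theorem~\ref{thm-all} gives back the Koml\'os bound for phases.

These general bounds do not identify constants. A sharp constant is known for unitary matrices: as noted in \cite{GK}, their discrepancy over phases equals one by a theorem of Idel and Wolf \cite{IW}. For tight frames this yields
\[
(p-1)\nu_\star\leq\max\{1,\,p/n-1\},
\]
which meets \eqref{lower} only at $p=2n$. Theorem~\ref{thm-tight} replaces the maximum by the minimum. Finally, a transition near two phases per complex equation was observed numerically for phase-only nulling in random channels \cite{JY}. Theorem~\ref{thm-flat} proves an approximate form of the feasible side for every incoherent tight frame.

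\section{Preparations for Proof}\label{prep}

\subsection{Known Results}

We use five results from the literature. The first is the Koml\'os bound $3\sqrt{2\pi}$, applied to real and imaginary parts.

\begin{prop}[\cite{GFL}]\label{komlos}
For $v_1,\ldots,v_m\in\bbC^d$ there are signs $\sigma_j$ with $\|\sum_j\sigma_jv_j\|_\infty\leq11\max_j\|v_j\|_2$.
\end{prop}

\begin{prop}[{\cite[Lemma 1.4]{KL}}]\label{shift}
Let $v_1,\ldots,v_m\in\bbR^d$, and let $g$ be a finitely supported random vector of mean zero. If the total variation distance between $g$ and $g+6v_j$ is at most $1/3$ for every $j$, then some signed sum $\sum_j\sigma_jv_j$ lies in the convex hull of the support of $g$.
\end{prop}

\begin{prop}[\cite{KLS}, building on \cite{MSS}]\label{ks}
If $v_j\in\bbC^d$ satisfy $\sum_jv_jv_j^H\preceq I$ and $\|v_j\|_2^2\leq\ell$, then there are signs $\varepsilon_j$ with $\|\sum_j\varepsilon_jv_jv_j^H\|_2\leq4\sqrt\ell$.
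\end{prop}

\begin{prop}[\cite{IW}]\label{iw}
For every unitary $R\in\bbC^{p\times p}$ there is $s\in\bbT^p$ with $Rs\in\bbT^p$.
\end{prop}

\begin{prop}[\cite{VDN}]\label{meet}
Let $e,f$ be free projections of trace $1-\alpha\geq1/2$ in a tracial von Neumann algebra. Then $e\wedge f$ has trace $1-2\alpha$, so the trace of $(efe)^m$ tends to $1-2\alpha$ as $m\to\infty$.
\end{prop}

\subsection{Rounding}

The next lemma is a bound of Spencer's type \cite{Spencer}. Its proof follows the Fisher information method of \cite{SV,GFL} and the dyadic rounding of \cite{LSV}.

\begin{lem}\label{round}
Let $\Omega_j\subset\bbC$ be finite sets of diameter at most $\Delta_j$, and let $a_j$ lie in the convex hull of $\Omega_j$. Suppose that $B\diag(\Delta)=F^HV$, where the columns of $F$, $V$ and $F^HV$ have norms at most $r$, $1$ and $b$ respectively. Then there are $w_j\in\Omega_j$ with
\[
\|B(w-a)\|_\infty\leq Cr\sqrt{\log(2+b/r)} .
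\]
\end{lem}

\begin{proof}
We first find signs $\sigma$ for which $\|F^HV\sigma\|_\infty$ obeys this bound. By scaling and separating real and imaginary parts, assume that $r=1$ and that the columns $f_i,v_j$ lie in $\bbR^d$. Add the coordinate vectors to the $f_i$, and assume by approximation that the $v_j$ are rational. Then $\sum_i\langle f_i,v_j\rangle^2\leq(b+2)^2$.

Let $t\geq10$. Put $\varphi(x)=y^3/(1-y)$, where $y=(|x|-t)_+$, and $\varphi(x)=\infty$ if $y\geq1$. This function is even and convex, $\varphi''$ is nondecreasing in $|x|$, the function $e^{-\varphi}$ is twice continuously differentiable, and $\varphi''e^{-\varphi}\leq C$. Let $g$ have the compactly supported density proportional to $e^{-\Phi}$, where
\[
\Phi(g)=\frac{\|g\|_2^2}{200}+\sum_i\varphi(\langle f_i,g\rangle).
\]
The law of $\langle f_i,g\rangle$ is that of $Z\sim\mathcal N(0,100\|f_i\|_2^2)$ reweighted by $e^{-\varphi}h$, where $h$ comes from integrating the other factors. By symmetry and Pr\'ekopa's theorem, $h$ is even and log-concave, hence nonincreasing in $|x|$. Chebyshev's association inequality gives
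\[
\bbE\varphi''(\langle f_i,g\rangle)\leq\frac{\bbE[\varphi''(Z)e^{-\varphi(Z)}]}{\bbE e^{-\varphi(Z)}}
\leq C\,\frac{\Pr(|Z|>t)}{\Pr(|Z|\leq t)}\leq Ce^{-t^2/200}.
\]
Integrating by parts, we obtain
\[
\bbE(\partial_{v_j}\Phi)^2=\bbE\,\partial_{v_j}^2\Phi\leq\frac1{100}+C(b+2)^2e^{-t^2/200}\leq\frac1{81}
\]
for $t=C\sqrt{\log(2+b)}$. The total variation distance between $g$ and $g+6v_j$ is then at most $3\bbE|\partial_{v_j}\Phi|\leq1/3$. Round $g$ to the nearest point of a cubic grid that contains every $v_j$ and is so fine that no point moves by more than one. This keeps the mean zero and does not increase those distances. Proposition~\ref{shift} gives signs with $\|F^HV\sigma\|_\infty\leq t+2$.

Now write $a_j$ as a convex combination of at most three points of $\Omega_j$. By approximation, assume that all weights are multiples of $2^{-J}$, so that $a_j$ is the average of a multiset of size $2^J$. Either zero or two values have odd multiplicity. The multiset thus splits into halves with averages $a_j\pm\xi_j$, where $|\xi_j|\leq2^{-J}\Delta_j$. Choose one half for each $j$ by applying the first part to $B\diag(\xi)$, and repeat with $J-1,\ldots,1$. The errors form a geometric series.
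\end{proof}

\subsection{Regularized Phase Correction}

The next lemma raises the moduli of a vector to one by tangential steps of decreasing size. This device is borrowed from Nash's construction of isometric embeddings \cite{Nash}.

\begin{lem}\label{ridge}
Let $X\in\bbC^{n\times p}$ have arbitrary columns $x_i$, and let $\lambda\geq0$ be such that $M=XX^H+\lambda I$ is invertible. If $x_i^HM^{-1}x_i\leq\ell_0:=10^{-12}$ for all $i$, then some $s\in\bbT^p$ satisfies $\|X^HXs\|_\infty\leq\lambda$.
\end{lem}

\begin{proof}
Let $Y=M^{-1/2}X$, with columns $y_i$, and let $B=\lambda M^{-1}=I-YY^H$. Note that
\begin{equation}\label{inv}
Ys=Bh\quad\Longrightarrow\quad X^HXs=Y^HMYs=\lambda Y^Hh .
\end{equation}
Apply Proposition~\ref{ks} to the vectors $(y_i,\bar y_i)/\sqrt2$ and read off the off-diagonal block. This gives signs with $\|\sum_i\varepsilon_iy_iy_i^T\|_2\leq8\sqrt{\ell_0}$. Since $\|Y\|_2\leq1$,
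\begin{equation}\label{pseudo}
\Big\|\sum_iu_i^2y_iy_i^T\Big\|_2\leq\frac12\qquad\text{whenever }\max_i|u_i^2-\varepsilon_i|\leq\frac14 .
\end{equation}
Put $\tau=10^{-4}$ and $\delta_j=10^{-3}4^{-j}$. By Proposition~\ref{komlos}, we can choose square roots $\omega_i$ of $\varepsilon_i$ so that $\|Y^HY\omega\|_\infty\leq\tau$. We construct $s^j,h^j$ such that
\begin{equation}\label{ind1}
Ys^j=Bh^j,\qquad\big|1-|s_i^j|^2-\delta_j\big|\leq\delta_j/4\quad\text{for all }i,
\end{equation}
\begin{equation}\label{ind2}
\|s^{j+1}-s^j\|_\infty\leq(1+\tau)\sqrt{\delta_j},\qquad\|Y^H(h^{j+1}-h^j)\|_\infty\leq\tau\sqrt{\delta_j}.
\end{equation}
Start with $h^0=\sqrt{1-\delta_0}\,Y\omega$ and $s^0=\sqrt{1-\delta_0}\,\omega-Y^Hh^0$. Then \eqref{ind1} holds, because $2\tau+\tau^2\leq\delta_0/4$.

Given $s^j,h^j$, define $u_i=s_i^j/|s_i^j|$ and $\gamma_i>0$ by
\[
\delta_j\gamma_i^2=1-|s_i^j|^2-\delta_{j+1},
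\]
so that $\gamma_i^2\in[1/2,1]$. The bounds obtained so far give
\[
\|u-\omega\|_\infty\leq3\delta_0+\tau+2(1+\tau)\sqrt{\delta_0}<1/8,
\]
so \eqref{pseudo} applies. Regard $\bbC^n$ as a real space with inner product $\re v^Hw$. Define $T:\bbR^p\to\bbC^n$ by $T\theta=Y(\ii\gamma\circ u\circ\theta)$, and let $N=TT^*+B$. We have $(T^*v)_i=\gamma_i\re(\ii u_iv^Hy_i)$. The identity $(\re\ii\zeta)^2=(|\zeta|^2-\re\zeta^2)/2$ and \eqref{pseudo} give
\[
\langle v,Nv\rangle\geq\frac14\|Y^Hv\|_2^2-\frac18\|v\|_2^2+v^HBv\geq\frac18\|v\|_2^2 .
\]
Hence the real-linear map $Y^HN^{-1}T$ has columns of norm at most $8\sqrt{\ell_0}$. By Proposition~\ref{komlos} there are signs $\sigma$ such that $k=N^{-1}T\sigma$ satisfies $\|Y^Hk\|_\infty\leq\tau$. Let $\theta=\sigma-T^*k$. Then $T\theta=Bk$ and $\|\theta-\sigma\|_\infty\leq\tau$. Set
\[
s^{j+1}=s^j+\ii\sqrt{\delta_j}\,\gamma\circ u\circ\theta,\qquad h^{j+1}=h^j+\sqrt{\delta_j}\,k .
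\]
This gives \eqref{ind2} and the first half of \eqref{ind1}. The increment of each coordinate is perpendicular to $s_i^j$, so
\[
1-|s_i^{j+1}|^2=\delta_{j+1}+\delta_j\gamma_i^2(1-\theta_i^2).
\]
The last term has modulus at most $3\tau\delta_j\leq\delta_{j+1}/4$, which completes the induction.

The vectors $s^j$ converge to some $s\in\bbT^p$. Since $\|Y^Hh^j\|_\infty\leq2\tau\leq1$, the lemma follows from \eqref{inv}.
\end{proof}

\subsection{Freeness under Adaptive Phases}\label{sec-free}

In this subsection we consider a sequence of orthogonal projections $P$ whose constant diagonals $\alpha$ converge to a point of $(0,1/2)$, and for which $A=P-\alpha I$ satisfies $\|A\|_4^4=o(p)$. Necessarily $p\to\infty$, because $\|A\|_4^4\geq\|A\|_F^4/p^2=\alpha^2(1-\alpha)^2$.

For $u\in\bbT^p$, let $\Pi_u$ be the real orthogonal projection onto
\[
\mathcal V_u=\{\theta\in\bbR^p:P(u\circ\theta)=0\}.
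\]
Its rank is at least $\kappa p$, where $\kappa=1-2\alpha$. We will show that its diagonal is nearly constant. Asymptotic freeness produced by independent random signs and incoherent matrices is well known; see \cite{AF}. Here the phases will depend on the matrix.

\begin{mydef}
A process $u_t=u_0\circ e^{\ii\theta_t}$ is admissible if $u_0$ is uniform on $\bbT^p$ and $\theta_t\in\bbR^p$ is a continuous martingale, with $\theta_0=0$ and $u_0$ known at time zero, whose covariation $d\langle\theta\rangle_t=\Sigma_t\,dt$ satisfies $(\Sigma_t)_{ii}=1$ and $\|\Sigma_t\|_2\leq K$. Here $K$ is constant along the sequence.
\end{mydef}

A \emph{word} of length $m\geq1$ is a product
\[
W=A_1D_1A_2\cdots D_{m-1}A_m,\qquad A_k\in\{A,\bar A\},\quad D_k\in\{\diag(u)^2,\diag(u)^{-2}\}.
\]
Every word has spectral norm at most one. We write $W_t$ for its value at $u_t$.

\begin{lem}\label{words}
For every admissible process, fixed $T$ and fixed word, $\sup_{t\leq T}\bbE\|W_t\|_4^4=o(p)$.
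\end{lem}

\begin{proof}
For a random matrix, let $[W]=(\bbE\|W\|_4^4/p)^{1/4}$; this is a norm. We use induction on $m$, for all admissible processes and all $T$ at once. The case $m=1$ is the hypothesis on $A$.

Let $m\geq2$. Since $\Sigma_t$ has unit diagonal, $dD_k=\pm2\ii D_k\diag(d\theta)-2D_k\,dt$. It\^o's formula gives
\begin{equation}\label{ito}
dW=-2(m-1)W\,dt+\sum_k\pm2\ii L_k\diag(d\theta)R_k+\sum_{k<l}\pm4L_k(\Sigma\circ M_{kl})R_l\,dt,
\end{equation}
where $1\leq k,l\leq m-1$ and
\[
L_k=A_1D_1\cdots A_kD_k,\quad M_{kl}=A_{k+1}D_{k+1}\cdots A_lD_l,\quad R_k=A_{k+1}D_{k+1}\cdots A_m .
\]
The matrices $L_k$ and $M_{kl}$ are shorter words times diagonal unitaries. Hence $[L_k]$ and $[M_{kl}]$ are $o(1)$ uniformly on $[0,T]$.

Consider a term $Z=L(\Sigma\circ M)R$ of the last sum. We have $\|Z\|_2\leq\|\Sigma\|_2\|M\|_2\leq K$ and $\|\Sigma\|_4^4\leq K^4p$. Therefore
\[
\|Z\|_4^4\leq K^2\|\Sigma\circ M\|_F^2\leq K^2\|\Sigma\|_4^2\|M\|_4^2\leq K^4\sqrt p\,\|M\|_4^2,
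\]
so $[Z]^4\leq K^4[M]^2=o(1)$.

Next consider a martingale term $L\diag(d\theta)R$. Its $(i,j)$ entry has quadratic variation rate at most $Kv_{ij}$, where $v_{ij}=\sum_a|L_{ia}|^2|R_{aj}|^2$. The matrix $(|R_{aj}|^2)$ has row and column sums at most one, hence spectral norm at most one. Thus $\sum_{i,j}v_{ij}^2\leq\|L\|_4^4$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\[
\Big[\int_0^te^{-2(m-1)(t-t')}L\diag(d\theta_{t'})R\Big]^4\leq CK^2T\int_0^T[L]^4\,dt'=o(1).
\]
Integrating \eqref{ito}, we conclude that uniformly on $[0,T]$,
\begin{equation}\label{damp}
[W_t]\leq e^{-2(m-1)t}[W_0]+o(1).
\end{equation}

Apply \eqref{damp} first with $\theta$ a standard Brownian motion independent of $u_0$. Then $u_1$ is uniform, so $[W_1]=[W_0]$, and \eqref{damp} forces $[W_0]=o(1)$. The value $[W_0]$ is the same for all admissible processes, so \eqref{damp} completes the induction.
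\end{proof}

\begin{lem}\label{diagonal}
For every admissible process and fixed $T$,
\[
\sup_{t\leq T}\bbE\sum_i|(\Pi_{u_t})_{ii}-\kappa|=o(p).
\]
\end{lem}

\begin{proof}
Let $U=\diag(u)$, $A_u=U^HAU$ and $E=I-U^HPU=(1-\alpha)I-A_u$. Both projections $E$ and $\bar E$ fix $\mathcal V_u$. Hence $\Pi_u\preceq(E\bar EE)^m$ for every $m\geq1$.

Expand this product using $A_u^2=(1-2\alpha)A_u+\alpha(1-\alpha)I$ and the conjugate relation. The result is $\tau_m(\alpha)I$ plus a linear combination of nonempty alternating products of $A_u$ and $\bar A_u$, with coefficients that are fixed polynomials in $\alpha$. Each alternating product is a word multiplied on both sides by diagonal unitaries. By Lemma~\ref{words} and H\"older's inequality, the moduli of its diagonal entries have expected sum $o(p)$. Since $\sum_i((\Pi_u)_{ii}-\kappa)\geq0$,
\[
\bbE\sum_i|(\Pi_{u_t})_{ii}-\kappa|\leq2\,\bbE\sum_i((\Pi_{u_t})_{ii}-\kappa)_+\leq2|\tau_m(\alpha)-\kappa|\,p+o(p).
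\]
The same expansion holds for the free projections of Proposition~\ref{meet}, where the alternating products have trace zero by the definition of freeness. So $\tau_m(\alpha)$ is the trace of $(efe)^m$. Divide by $p$, pass to the limit along the sequence, and then let $m\to\infty$.
\end{proof}

\section{Proof of Main Results}\label{proof}

\subsection{Proof of Theorem~\ref{thm-all} and Corollary~\ref{cor-q}}

Take $\lambda=1/\ell_0$. Unit-norm columns satisfy $x_i^H(XX^H+\lambda I)^{-1}x_i\leq\ell_0$. Lemma~\ref{ridge} gives $s\in\bbT^p$ with $\|Gs\|_\infty\leq\lambda$. Hence $\|(G-I)s\|_\infty\leq\lambda+1$, which proves Theorem~\ref{thm-all}.

For the corollary, let $a=\cos(\pi/q)s$. Each $a_j$ lies in the convex hull of the $q$th roots of unity. If $q\leq7$, let $\Omega_j$ consist of all these roots. If $q\geq8$, rotate the polygon so that $s_j$ lies between vertices at angles $\pm\pi/q$. Then $\re a_j\geq\cos^2(\pi/q)\geq\cos(3\pi/q)$. Thus $a_j$ lies in the hull of the four vertices at angles $\pm\pi/q,\pm3\pi/q$, and we take these as $\Omega_j$.

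In both cases the diameter is at most $\Delta=6\pi/q$. Apply Lemma~\ref{round} to $\Delta G=(\Delta X)^HX$, with $r=\Delta$ and $b=\Delta\|X\|_2$. It gives a vector $w$ of $q$th roots of unity with
\[
\|(G-I)w\|_\infty\leq1+\lambda+C\Delta\sqrt{\log(2+\|X\|_2)} .
\]

\subsection{Proof of Theorem~\ref{thm-flat}}

If the theorem failed, there would be a sequence of counterexamples of the kind considered in Section~\ref{sec-free}. We construct $z$ for all late members of any such sequence. The construction uses orthogonal increments, as in \cite{Subag}, and freezes coordinates at the boundary, as in \cite{LM}.

\emph{The phase process.} Fix $T$ and let $\hat t=\lfloor pt\rfloor/p$. Write $\Pi_t=\Pi_{u_{\hat t}}$ and $\pi_i=(\Pi_t)_{ii}/\kappa$. Define diagonal matrices by
\[
(\Lambda_t)_{ii}=\max\{1,\pi_i\}^{-1/2},\qquad(\Lambda_t')_{ii}=\sqrt{(1-\pi_i)_+}.
\]
Let $u_0$ be uniform, and let $g,g'$ be standard Brownian motions in $\bbR^p$, all independent. Put $u_t=u_0\circ e^{\ii\theta_t}$, where
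\[
d\theta_t=\kappa^{-1/2}\Lambda_t\Pi_t\,dg_t+\Lambda_t'\,dg_t' .
\]
The coefficients are constant on each time step, so the process is well defined. Its covariance rate has diagonal $\min\{1,\pi_i\}+(1-\pi_i)_+=1$ and norm at most $1+1/\kappa$. Hence it is admissible, and It\^o's formula gives
\begin{equation}\label{mart}
d(e^{t/2}u_t)=\ii e^{t/2}u_t\circ d\theta_t .
\end{equation}
The covariance rate of $d\theta_t-\kappa^{-1/2}\Pi_t\,dg_t$ has trace
\begin{equation}\label{mismatch}
\sum_i\big((\sqrt{\pi_i}-1)_+^2+(1-\pi_i)_+\big)\leq\sum_i|\pi_i-1| .
\end{equation}
By Lemma~\ref{diagonal}, this has expectation $o(p)$ uniformly on $[0,T]$.

\emph{The kernel process.} Let $\rho=e^{T/2}+2$. Define $z_0=0$ and
\[
dz_t=\ii\kappa^{-1/2}e^{t/2}u_{\hat t}\circ(\Pi_t'\,dg_t),
\]
where $\Pi_t'$ projects onto the vectors of $\mathcal V_{u_{\hat t}}$ that vanish on $\mathcal F_t=\{i:|z_{t,i}|=\rho\}$. A coordinate that enters $\mathcal F_t$ never moves again, so $\Pi_t'$ changes finitely often on $[0,T]$. By construction,
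\[
Pz_t=0,\qquad\|z_t\|_\infty\leq\rho .
\]

\emph{Comparing the processes.} Let $\xi_t=z_t-(e^{t/2}u_t-u_0)$. For $t\leq T$ and $i\in\mathcal F_t$ we have $|\xi_{t,i}|\geq1$. Since $\Pi_t-\Pi_t'$ is a projection of rank at most $|\mathcal F_t|$,
\begin{equation}\label{frozen}
\|\Pi_t-\Pi_t'\|_F^2\leq|\mathcal F_t|\leq\|\xi_t\|_2^2 .
\end{equation}
By \eqref{mart}, $\xi_t$ is a martingale with $\xi_0=0$ and
\[
d\xi_t=\ii e^{t/2}\Big(\kappa^{-1/2}u_{\hat t}\circ(\Pi_t'-\Pi_t)dg_t
+u_{\hat t}\circ(\kappa^{-1/2}\Pi_tdg_t-d\theta_t)+(u_{\hat t}-u_t)\circ d\theta_t\Big).
\]
Bound the three terms using \eqref{frozen}, \eqref{mismatch} and $\bbE\|u_t-u_{\hat t}\|_2^2\leq p(t-\hat t)\leq1$. The It\^o isometry gives
\[
\bbE\|\xi_t\|_2^2\leq\frac{3e^T}{\kappa}\int_0^t\bbE\|\xi_{t'}\|_2^2\,dt'+o(p)
\]
uniformly on $[0,T]$. By Gronwall's inequality, $\bbE\|\xi_T\|_2^2=o(p)$. Hence some realization of $z=z_T/\rho$ satisfies $Pz=0$, $\|z\|_\infty\leq1$ and
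\[
\frac{\|z\|_2}{\sqrt p}\geq\frac{e^{T/2}-1}{e^{T/2}+2}-o(1).
\]
If $T$ is chosen large in terms of $\epsilon$, this eventually exceeds $\sqrt{1-\epsilon}$, a contradiction.

\subsection{Proof of Theorem~\ref{thm-tight}}

By \eqref{lower}, we need $s\in\bbT^p$ with $\|As\|_\infty\leq(1+\epsilon)\alpha$. Choose $0<\eta\leq\ell_0$ with $(1+2\eta)/(1-2\eta)\leq1+\epsilon$. There are three cases.

If $\alpha\leq\eta$, write $P=Y^HY$ with $YY^H=I$ and apply Lemma~\ref{ridge} to $Y$ with $\lambda=0$. Then $Ps=0$, so $\|As\|_\infty=\alpha$.

If $\alpha\geq1/2-\eta$, apply Proposition~\ref{iw} to $R=I-2P$. Since $A=(1/2-\alpha)I-R/2$, we get $\|As\|_\infty\leq1-\alpha\leq(1+\epsilon)\alpha$.

Suppose finally that $\eta<\alpha<1/2-\eta$. For every $i$,
\[
\sum_j|A_{ij}|^4\leq(n/p)^4\,p\,\mu_4^4\leq c^4/p,
\]
so $\|A\|_4^4\leq c^4$. Fix $\epsilon'>0$. For $n$ large in terms of $c,\eta,\epsilon'$, Theorem~\ref{thm-flat} gives $z\in\ker P$ whose deficits $d_j=1-|z_j|^2$ lie in $[0,1]$ and sum to at most $\epsilon'p$. Let $\Omega_j\subset\bbT$ be the endpoints of a chord with midpoint $z_j$; its length is $\Delta_j=2\sqrt{d_j}$. The columns of $A\diag(\Delta)$ have norm at most $2$. By Cauchy--Schwarz, its rows have squared norm
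\[
4\sum_j|A_{ij}|^2d_j\leq4\sqrt{c^4/p}\,\sqrt{\epsilon'p}=4c^2\sqrt{\epsilon'}=:r^2 .
\]
Apply Lemma~\ref{round} with $V=I$. Since $Az=-\alpha z$, we obtain $s\in\bbT^p$ with
\[
\|As\|_\infty\leq\alpha+Cr\sqrt{\log(2+2/r)} .
\]
For $\epsilon'$ small in terms of $c$ and $\epsilon$, the last term is at most $\epsilon\eta\leq\epsilon\alpha$.

\subsection{Proof of Theorem~\ref{thm-neg}}

(a) Let $\omega=e^{2\pi\ii/3}$. Split the coordinates of $\bbC^{13}$ into groups of sizes $1,1,3,8$, and define
\begin{align*}
v_0&=13^{-1/2}\big(0;\ \sqrt7;\ \sqrt{2}\,(1,1,1);\ 0\big),\\
v_1&=3^{-1/2}\big(0;\ 0;\ (1,\omega,\omega^2);\ 0\big),\\
v_2&=13^{-1/2}\big(\sqrt7;\ 0;\ \sqrt{2/3}\,(1,\omega^2,\omega);\ 2^{-1/2}(1,\ldots,1)\big).
\end{align*}
Add four vectors equal to $(1,-1)/\sqrt2$ on disjoint pairs of the last group. These seven vectors are orthonormal, and the projection onto their span has constant diagonal $7/13$. The span is therefore the kernel of a $6\times13$ tight frame $X$.

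Suppose $s\in\bbT^{13}$ lies in this kernel. Its third group has entries $\beta_0+\beta_1\omega^k+\beta_2\omega^{2k}$ for $k=0,1,2$. The first two coordinates force $|\beta_0|^2=6/21$ and $|\beta_2|^2=2/21$. Unimodularity of the third group gives
\[
|\beta_0|^2+|\beta_1|^2+|\beta_2|^2=1,\qquad\beta_1\bar\beta_0+\beta_2\bar\beta_1+\beta_0\bar\beta_2=0 .
\]
So $|\beta_1|^2=13/21$, and the triangle inequality requires $\sqrt{78}\leq\sqrt{26}+\sqrt{12}$, which is false. By \eqref{energy} and compactness, $\nu_\star(X)>\nu_0$. By \eqref{lower}, the ratio $\nu_\star/\nu_0$ is the same for the direct sum of any number of copies of $X$.

(b) Let $m=\lceil\alpha p/2\rceil$. Apply Gram--Schmidt to the columns of $P$, always selecting the longest remaining column. At each of the first $m$ steps the remaining squared lengths sum to at least $\alpha p/2$. We obtain orthonormal vectors $f_k$ and distinct indices $j_k$ such that
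\[
f_k^HPu=r_ku_{j_k}+(\text{terms not involving }u_{j_1},\ldots,u_{j_k}),\qquad r_k\geq\sqrt{\alpha/2}.
\]
Let $u$ be uniform on $\bbT^p$. Reveal the unselected coordinates first, and then $u_{j_m},\ldots,u_{j_1}$. Each event $|f_k^HPu|<\delta$ has conditional probability at most $\delta\sqrt{2/\alpha}$. Hence
\[
\Pr\big(\|Pu\|_2^2<m\delta^2/2\big)\leq2^m\big(\delta\sqrt{2/\alpha}\big)^{m/2}<q^{-p}
\]
for $\delta$ small in terms of $\alpha$ and $q$. By the union bound, some $u$ satisfies $\|P(u\circ w)\|_2^2\geq\alpha\delta^2p/4$ for every vector $w$ of $q$th roots of unity. Now \eqref{energy} and \eqref{lower} prove the claim for $X\diag(u)$.

\section{Conclusion}\label{conclusion}

We have shown that wiggling reduces the average coherence of every measurement matrix to $\mathcal{O}(1/p)$, and that tight frames with $\mu=\mathcal{O}(n^{-1/2})$ asymptotically reach the lower bound $\nu_0$ at every redundancy. The results concern the parameter itself, and they neither use nor assert a recovery guarantee for OMP. The constants are large, and we give no rate in Theorem~\ref{thm-tight}.

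Three questions remain. We do not know whether signs alone achieve $\mathcal{O}(1/p)$ for all matrices, which would strengthen the Koml\'os bound. We do not know whether $\mu\to0$ suffices in Theorem~\ref{thm-tight}, as it does in Theorem~\ref{thm-flat}. Finally, we have not proved the exact equality $\nu_\star=\nu_0$ for large incoherent tight frames of moderate redundancy.

\end{document}
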